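# How far apart are the two Q-tables of a symbolic model? A short proof by comparing two runs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belamfedel Alaoui and Saoud attach a minimal and a maximal Q-table to a symbolic model of a Lipschitz control system. Their main result states that the tables enclose the Q-values of the system and differ by an amount at most linear in the cell sizes. This paper gives a short, self-contained proof. The difference is bounded by following two runs of the symbolic model, one of which copies the actions of the other, so no continuity property of Q-functions is needed. The resulting bound is attained. The published inequality involves an unspecified constant and, as printed, is false in general. It is recovered unchanged, with an explicit value of that constant, when the Lipschitz constants of the dynamics are positive and the tables start from the same values. Small examples show why these conditions are needed.

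## I. Introduction

A symbolic model replaces a continuous control system by a finite non-deterministic one. Resolving the non-determinism against the controller gives a minimal Q-table, and resolving it in the controller's favour gives a maximal one. The main result of [1] has two parts. The *enclosure* [1, Theorem 3] places the true Q-values between the tables. The *precision bound* [1, Theorem 5] controls the distance between the tables. Together they give the $\varepsilon$-approximation of [1, Corollary 3].

The route to the precision bound in [1] passes through a lemma on admissible actions and a Lipschitz estimate for the true Q-values [1, Lemma 1 and Theorem 4]. This paper removes both. The distance between the tables is at most the difference between the rewards of two runs, and the separation of these runs obeys one scalar linear inequality.

The published precision bound is false in its literal generality, so it is not proved here in that generality. Theorem 2 gives a sharp bound of the same form, with no added hypothesis on the system and with an extra term for unequal initial tables. Corollary 1 deduces the published inequality for an explicit choice of its free constant. No result of [1] is used.

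## II. Related works

Symbolic models are treated in [2], and best-case and worst-case Q-learning on non-deterministic finite systems is due to Borri and Possieri [3]. The model and the tables studied here are those of [1], the closest earlier work. Reissig and Rungger [4] prove convergence of abstract value functions for undiscounted problems. Tabbara, Badr and Sibai [5] obtain convergent two-sided bounds for reach-avoid values. Bernstein and Shimkin [6] use uncertainty intervals over aggregated states in deterministic reinforcement learning.

The usual analysis of a discretization first proves continuity of the true value functions, then estimates the error of one Bellman step, and finally propagates that error. It appears in the work of Bertsekas [7] and, recently, for stochastic abstractions in that of Gracia and Lahijanian [8]. The proof below never refers to the true value functions when bounding the distance between the tables.

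Its ingredients are classical. Comparing two trajectories under one input is the standard way to prove Hölder continuity of discounted value functions [9, Chapter III], and Corollary 2 follows that pattern. A related comparison of optimistic and true trajectories is used in [10]. The contribution here is to apply the comparison directly to two runs of the symbolic model. The induction for the enclosure is that of [1], also found in [5], and is included for completeness.

## III. Preliminaries and problem statement

### A. Notation

The infinity norm is $\|\cdot\|$, and $\mathbb B$ is its closed unit ball. A box $s$ has centre $s_c$, and $d(s,t)=\|s_c-t_c\|$. Empty sums are zero and $0^0=1$.

### B. System dynamics

Let $\mathcal S\subset\mathbb R^n$ and $\mathcal A\subset\mathbb R^m$ be compact. Consider the system $\xi_{k+1}=f(\xi_k,v_k)$, where $f:\mathcal S\times\mathcal A\to\mathcal S$, with reward $g:\mathcal S\times\mathcal A\to\mathbb R$ and discount factor $\gamma\in(0,1)$.

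**Assumption 1.** There are $L_{f\xi},L_{fv}\ge0$ and $L_{g\xi},L_{gv}>0$ such that, on $\mathcal S\times\mathcal A$,

$$
\begin{aligned}
\|f(\xi,v)-f(\bar\xi,\bar v)\|&\le L_{f\xi}\|\xi-\bar\xi\|+L_{fv}\|v-\bar v\|,\\
|g(\xi,v)-g(\bar\xi,\bar v)|&\le L_{g\xi}\|\xi-\bar\xi\|+L_{gv}\|v-\bar v\|.
\end{aligned}
$$

Each state has a nonempty set $\mathcal A(\xi)\subseteq\mathcal A$ of admissible actions. In [1], admissibility means $f(\xi,v)\in\mathcal S$, so that $\mathcal A(\xi)=\mathcal A$. Smaller sets are also allowed here. The true Q-values are generated by

$$
q^{(k)}(\xi,v)=g(\xi,v)+\gamma V^{(k-1)}(f(\xi,v)),\qquad
V^{(k)}(\xi)=\sup_{v\in\mathcal A(\xi)}q^{(k)}(\xi,v). \tag{1}
$$

### C. Why is a new proof needed?

Sections IV and V recall the tables $\underline q^{(k)}$ and $\overline q^{(k)}$, which are indexed by state cells $s$ of size $\eta$ and action cells $a$ of size $\mu$. The two claims of [1] are

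$$
\underline q^{(k)}(s,a)\le q^{(k)}(\xi,v)\le\overline q^{(k)}(s,a)\qquad(\xi\in s,\ v\in a), \tag{2}
$$

$$
\big|\overline q^{(k)}(s,a)-\underline q^{(k)}(s,a)\big|\le L_\xi^{(k)}\eta+L_v^{(k)}\mu. \tag{3}
$$

Here $L_\xi^{(0)}=L_v^{(0)}=0$, in agreement with the base cases in [1], and

$$
\begin{aligned}
L_\xi^{(k)}&=L_{g\xi}+\gamma L_{f\xi}\big(L_\xi^{(k-1)}+L_{\mathcal A}L_v^{(k-1)}\big),\\
L_v^{(k)}&=L_{gv}+\gamma L_{fv}\big(L_\xi^{(k-1)}+L_{\mathcal A}L_v^{(k-1)}\big).
\end{aligned} \tag{4}
$$

The constant $L_{\mathcal A}$ comes from [1, Lemma 1], which asserts the existence of some $L_{\mathcal A}>0$ with $\|v-\bar v\|\le L_{\mathcal A}\|\xi-\bar\xi\|$ for all distinct states and all actions admissible at them. That lemma is false: take $\mathcal S=\mathcal A(\xi)=[0,1]$, $v=0$, $\bar v=1$, and let $\bar\xi\to\xi$.

There is a second obstacle. The induction hypothesis in the published proof of (3) compares the tables on a single cell. It is then applied to a minimum and a maximum that may be attained on different cells.

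### D. Problem statement

The task is to prove (2), to find a valid linear bound on the distance between the tables, and to supply a constant $L_{\mathcal A}$ for which (3) holds.

### E. Solution strategy

One run makes the best choices for the maximal table. A second run copies its actions and moves to the worst successors for the minimal table. It then suffices to bound how quickly the two runs separate.

## IV. Symbolic models

The set $\mathcal S$ is the union of a finite family $\mathcal S_{\mathrm D}$ of closed boxes, called cells, with distinct centres and sides at most $\eta$. Likewise, $\mathcal A$ is the union of a finite family $\mathcal A_{\mathrm D}$ of cells with sides at most $\mu$. Put

$$
r=L_{f\xi}\eta+L_{fv}\mu,\qquad c=L_{g\xi}\eta+L_{gv}\mu.
$$

The successors of a pair $(s,a)$ form the nonempty set

$$
\Delta(s,a)=\{s'\in\mathcal S_{\mathrm D}: s'\cap(f(s_c,a_c)+r\mathbb B)\neq\emptyset\}.
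$$

The rewards $\underline g(s,a)$ and $\overline g(s,a)$ are the minimum and maximum of $g$ on $s\times a$.

Each cell $s$ has a nonempty set $\mathcal A_{\mathrm D}(s)\subseteq\mathcal A_{\mathrm D}$ of enabled actions. Read literally, [1, Eq. (8)] enables every action cell. To cover other readings, these sets are left arbitrary. Let $h\ge0$ be the least number such that, for all $s,t\in\mathcal S_{\mathrm D}$ and $a\in\mathcal A_{\mathrm D}(s)$, some $b\in\mathcal A_{\mathrm D}(t)$ satisfies

$$
d(a,b)\le h\,d(s,t).
$$

This number is finite because there are finitely many cells. **When all actions are enabled, $h=0$.**

The enclosure, but not the precision bound, needs the two kinds of action sets to match.

**Assumption 2.** Whenever $\xi\in s$, the cells of $\mathcal A_{\mathrm D}(s)$ cover $\mathcal A(\xi)$, and each of them meets $\mathcal A(\xi)$.

This is automatic when all actions are admissible and enabled. Its two halves are also used in [1], in the proofs of Theorem 3 and Proposition 1.

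## V. Q-tables for the symbolic model

The iterations analysed in [1] are

$$
\begin{aligned}
\underline q^{(k)}(s,a)&=\underline g(s,a)+\gamma\min_{s'\in\Delta(s,a)}\underline V^{(k-1)}(s'),\\
\overline q^{(k)}(s,a)&=\overline g(s,a)+\gamma\max_{s'\in\Delta(s,a)}\overline V^{(k-1)}(s'),
\end{aligned} \tag{5}
$$

where $\underline V^{(k)}(s)$ and $\overline V^{(k)}(s)$ are the maxima of $\underline q^{(k)}(s,\cdot)$ and $\overline q^{(k)}(s,\cdot)$ over $\mathcal A_{\mathrm D}(s)$.

**Assumption 3.** The initial values satisfy (2) for $k=0$.

Unlike in [1], the initial values may depend on the state. Their mismatch is measured by

$$
\delta=\max_{s}\overline V^{(0)}(s)-\min_{t}\underline V^{(0)}(t)\ge0.
$$

It vanishes if both tables start from the same constant. When all actions are enabled, it also vanishes if they start from the same function of the action. The base case of the published proof of (3) tacitly takes $\delta=0$.

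## VI. Bounding the conservatism of the abstraction

The first result is the enclosure.

**Theorem 1.** Under Assumptions 1–3, inequality (2) holds for every $k\ge0$.

*Proof.* The case $k=0$ is Assumption 3. Suppose (2) holds for $k-1$, and let $\xi\in s$ and $v\in a$. Choose a cell $s'$ containing $\xi'=f(\xi,v)$. Since $\|\xi'-f(s_c,a_c)\|\le r$, we have $s'\in\Delta(s,a)$. Maximizing the induction hypothesis over actions, using Assumption 2, gives

$$
\min_{\Delta(s,a)}\underline V^{(k-1)}\le\underline V^{(k-1)}(s')\le V^{(k-1)}(\xi')\le\overline V^{(k-1)}(s')\le\max_{\Delta(s,a)}\overline V^{(k-1)}.
$$

Multiply by $\gamma$ and add $\underline g(s,a)\le g(\xi,v)\le\overline g(s,a)$. $\square$

The next result bounds the distance between the tables. Write

$$
\lambda=L_{f\xi}+hL_{fv},\qquad G=L_{g\xi}+hL_{gv},\qquad \rho=2r+\eta.
$$

**Theorem 2.** Under Assumptions 1 and 3, for every $k\ge1$ and every pair $(s,a)$,

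$$
0\le\overline q^{(k)}(s,a)-\underline q^{(k)}(s,a)\le\sum_{j=0}^{k-1}\gamma^j\Big(c+G\rho\sum_{i=0}^{j-1}\lambda^i\Big)+\gamma^k\delta. \tag{6}
$$

*Proof.* The left inequality holds for $k=0$ and is preserved by (5).

For the right one, start two runs at $(s_0,a_0)=(t_0,b_0)=(s,a)$. For $j=0,\dots,k-1$, put $\ell=k-j-1$ and choose

- $s_{j+1}\in\Delta(s_j,a_j)$ maximizing $\overline V^{(\ell)}$, and $a_{j+1}\in\mathcal A_{\mathrm D}(s_{j+1})$ maximizing $\overline q^{(\ell)}(s_{j+1},\cdot)$;
- $t_{j+1}\in\Delta(t_j,b_j)$ minimizing $\underline V^{(\ell)}$, and $b_{j+1}\in\mathcal A_{\mathrm D}(t_{j+1})$ closest to $a_{j+1}$.

Then $\overline V^{(\ell)}(s_{j+1})=\overline q^{(\ell)}(s_{j+1},a_{j+1})$ and $\underline V^{(\ell)}(t_{j+1})\ge\underline q^{(\ell)}(t_{j+1},b_{j+1})$. Unrolling (5) along the runs therefore gives

$$
\overline q^{(k)}(s,a)-\underline q^{(k)}(s,a)\le\sum_{j=0}^{k-1}\gamma^j\big(\overline g(s_j,a_j)-\underline g(t_j,b_j)\big)+\gamma^k\delta. \tag{7}
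$$

Let $x_j=d(s_j,t_j)$, so that $x_0=0$ and $d(a_j,b_j)\le hx_j$. Points of $s_j$ and $t_j$ are at most $x_j+\eta$ apart, and points of $a_j$ and $b_j$ are at most $hx_j+\mu$ apart. Hence the $j$th reward difference in (7) is at most $c+Gx_j$.

The centre of any successor of a pair lies within $r+\eta/2$ of the image under $f$ of the centres of that pair. Consequently,

$$
x_{j+1}\le L_{f\xi}x_j+L_{fv}hx_j+2r+\eta=\lambda x_j+\rho.
$$

Thus $x_j\le\rho\sum_{i<j}\lambda^i$, and (6) follows. $\square$

**Remark 1.** For given $h$, the sum in (6) is linear in $(\eta,\mu)$. By Theorem 1, any bound on the distance between the tables also bounds the distance from either table to $q^{(k)}$. This gives the three $\varepsilon$-estimates of [1, Corollary 3], with the constants of (6) or, by the next result, those of (4). $\diamond$

The published inequality now follows by comparing two sums.

**Corollary 1.** Let Assumptions 1 and 3 hold, with $L_{f\xi},L_{fv}>0$ and $\delta=0$. Then (3) holds for all $k\ge1$ whenever

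$$
L_{\mathcal A}\ge h+\frac1{L_{fv}}+\frac{G}{L_{gv}}\Big(1+\frac2{L_{f\xi}}\Big). \tag{8}
$$

*Proof.* Put $\Lambda=L_{f\xi}+L_{\mathcal A}L_{fv}$ and $\Gamma=L_{g\xi}+L_{\mathcal A}L_{gv}$. By (4), the sequence $M_k=L_\xi^{(k)}+L_{\mathcal A}L_v^{(k)}$ satisfies $M_0=0$ and $M_k=\Gamma+\gamma\Lambda M_{k-1}$. The right side of (3) is therefore

$$
c+\gamma rM_{k-1}=c+\sum_{j=1}^{k-1}\gamma^j\,r\Gamma\Lambda^{j-1}.
$$

Condition (8) gives $\Lambda\ge1+\lambda$ and

$$
r\Gamma\ge r\Big(2G+\frac{L_{gv}}{L_{fv}}+\frac{2G}{L_{f\xi}}\Big)\ge2Gr+L_{gv}\mu+2G\eta\ge c+G\rho.
$$

For $j\ge1$ we have $\sum_{i<j}\lambda^i\le(1+\lambda)^{j-1}$. So the $j$th term of (6) is at most $\gamma^jr\Gamma\Lambda^{j-1}$, and the term $j=0$ equals $c$. $\square$

**Remark 2.** Only the existence of $L_{\mathcal A}$ is asserted in [1], and its defining inequality survives any increase of the constant. Choosing it to satisfy (8) is therefore consistent with [1]. When all actions are enabled, the threshold (8) depends on the four Lipschitz constants alone, and not on $k$, $\gamma$, $\eta$ or $\mu$. $\diamond$

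## VII. Long horizons and controller refinement

The same two runs give a precision that does not deteriorate with $k$. Let $D$ be the diameter of $\mathcal S$. Fix $\theta\in(0,1]$ with $\gamma\lambda^\theta<1$, which is always possible since $\gamma<1$.

**Corollary 2.** Under Assumptions 1 and 3, the tables differ by at most $\varepsilon+\gamma^k\delta$ at every step $k\ge1$, where

$$
\varepsilon=\frac1{1-\gamma}\Big(c+\frac{\gamma GD^{1-\theta}\rho^\theta}{1-\gamma\lambda^\theta}\Big).
$$

*Proof.* In the proof of Theorem 2 we also have $x_j\le D$. Hence $x_j\le D^{1-\theta}x_j^\theta\le D^{1-\theta}\rho^\theta\sum_{i<j}\lambda^{i\theta}$. Insert this in $\sum_j\gamma^j(c+Gx_j)$ and sum the geometric series. $\square$

For $h=0$, this $\varepsilon$ tends to zero with $\eta$ and $\mu$, whatever the discount factor.

The updates (1) and (5) are $\gamma$-contractions in the supremum norm, so their iterates have limits, marked by a star. Under Assumption 2, consider the following controller. At $\xi$, it selects a cell $s\ni\xi$, an enabled action $a$ maximizing $\underline q^\star(s,\cdot)$, and an input $v\in a\cap\mathcal A(\xi)$. The next selected cell $s'$ lies in $\Delta(s,a)$, so

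$$
\underline V^\star(s)\le g(\xi,v)+\gamma\underline V^\star(s').
$$

Summing along the trajectory shows that the return is at least $\underline V^\star(s)\ge\overline V^\star(s)-\varepsilon\ge V^\star(\xi)-\varepsilon$. The controller is thus $\varepsilon$-optimal.

## VIII. Case studies

Unless stated otherwise, all actions are admissible and enabled, and all initial values are zero.

### A. The conditions of Corollary 1

Take $\mathcal S=\mathcal A=[0,1]$ with uniform grids, $g(\xi,v)=\xi+v$, $L_{g\xi}=L_{gv}=1$ and $f\equiv0$. Any $L_{f\xi},L_{fv}\ge0$ are valid. Here $\overline g=\underline g+\eta+\mu$, so $\overline V^{(1)}=\underline V^{(1)}+\eta+\mu$ and

$$
\overline q^{(2)}-\underline q^{(2)}\ge(1+\gamma)(\eta+\mu).
$$

At $k=2$ the right side of (3) is $\eta+\mu+\gamma(1+L_{\mathcal A})r$. Therefore (3) fails for every $L_{\mathcal A}$ if $L_{f\xi}=L_{fv}=0$. More generally, it can hold on all grids only if

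$$
(1+L_{\mathcal A})\min\{L_{f\xi},L_{fv}\}\ge1.
$$

Both the positivity of the constants and a lower bound on $L_{\mathcal A}$ are thus necessary.

Assuming the conclusion of [1, Lemma 1] does not help. With $\mathcal A=\{0\}$ that conclusion holds for every $L_{\mathcal A}>0$, while the distance at $k=2$ is at least $(1+\gamma)\eta$. So (3) fails for small $\mu$ whenever $(1+L_{\mathcal A})L_{f\xi}<1$.

Finally, the initial values $\underline q^{(0)}=q^{(0)}=0$ and $\overline q^{(0)}=1$ are permitted in [1]. They give a distance of at least $\gamma$ at $k=1$, whereas the right side of (3) is $c$, which tends to zero with the cell sizes. The term $\gamma^k\delta$ in (6) cannot be omitted.

### B. Equality in Theorem 2

Take the state cells $[2i-1,2i+1]$ for integers $|i|\le2N$, and the single action cell $[-\frac12,\frac12]$. Let $g(\xi,v)=\xi+v$, and let $f(\xi,v)$ be the point of $\mathcal S$ nearest to $\xi+v$. All four Lipschitz constants equal $1$. With $\eta=2$ and $\mu=1$, we get $r=c=3$, $\rho=8$ and $\lambda=G=1$.

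The successors of cell $i$ are the existing cells among $i-2,\dots,i+2$, and its rewards are $2i\pm\frac32$. From cell $0$, the best and worst runs visit cells $2j$ and $-2j$ at time $j\le N$. For $k\le N+1$ the tables at cell $0$ therefore differ by

$$
\sum_{j=0}^{k-1}\gamma^j(3+8j),
$$

which is exactly the right side of (6).

### C. The role of Assumption 2

Suppose instead that an action is enabled only if $f(s_c,a_c)+r\mathbb B\subseteq\mathcal S$. Take $\mathcal S=\mathcal A=[0,1]$, $f(\xi,v)=g(\xi,v)=v$, $L_{f\xi}=0$, $L_{fv}=1$ and three equal action cells. Only $a=[\frac13,\frac23]$ is enabled, and

$$
q^{(2)}\big(\xi,\tfrac23\big)=\tfrac23+\gamma>\tfrac23+\tfrac23\gamma=\overline q^{(2)}(s,a).
$$

Under this reading of [1, Eq. (8)], the enclosure can fail without Assumption 2. Theorem 2 still applies.

## IX. Conclusion

The distance between the minimal and maximal Q-tables is controlled by the separation of two runs of the symbolic model. This observation proves a sharp precision bound without any regularity theory for Q-functions. It also gives the inequality of [1] with an explicit constant, under conditions that the examples show cannot simply be dropped. Like the theorems of [1] treated here, these results concern the exact iterations (1) and (5), and make no claim about sampled updates.
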